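\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\var}{var}

\title{Multiple Stopping Time POMDPs: The Exact Order on Transition Matrices \& the Limits of Low Rank Reward Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For multiple stopping of a totally positive hidden Markov model, Krishnamurthy, Aprem and Bhatt showed that the optimal reward increases with the transition matrix in the copositive order, and proposed bracketing it with matrices of low rank. We determine how far this can be improved, for finite discounted models that satisfy their assumptions.
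i) A matrix $Q$ bounds the optimal reward of $P$ in all such models if and only if $Q'\pi$ and $P'\pi$ are hazard rate ordered for every belief $\pi$. This \emph{tail order} is strictly weaker than the copositive order.
ii) Fix the discount factor, normalize the rewards and allow at least two stops. Among positive matrices $P$ of Birkhoff diameter at most $\Delta$, where $\Delta\ge1$, the worst-case error of the best copositive bound of rank $R$ is of order $\min\{1,\Delta^2/R\}$.
iii) With the tail order, the worst-case error of upper bounds falls to order $\min\{1,\Delta^2/R^2\}$. For lower bounds it lies between this and $\min\{1,\Delta^3/R^2\}$, and has the latter order when $R\le e^{\Delta/64}$.
Thus, for fixed $\Delta$, weakening the copositive hypothesis improves the rate from $1/R$ to $1/R^2$, and no condition on the two matrices alone improves it further.
\end{abstract}

\section{Introduction}
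In a multiple stopping problem, a decision maker watches a Markov chain through a noisy sensor and may collect a state dependent reward at most $L$ times. Krishnamurthy, Aprem and Bhatt~\cite{KAB} treat this as a partially observed Markov decision process (POMDP) and use it to schedule advertisements in live video.

With $S$ states, one update of the Bayesian filter costs $O(S^2)$ operations. It costs $O(RS)$ if the transition matrix has rank $R$. Theorem~2 of~\cite{KAB} says that if $Q_-\preceq P\preceq Q_+$ in the copositive order, then the optimal rewards of $Q_-$ and $Q_+$ bracket that of $P$. Its stated purpose is to let low rank matrices stand in for $P$. Two questions remain: whether the copositive order is needed, and how narrow a bracket of rank $R$ can be. This paper addresses both.

\subsection*{Main results and Organization}
Section~\ref{sec:model} states the model and the assumptions (A1)--(A3) of~\cite{KAB}, under which all results are proved.

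\emph{1. The exact order on transition matrices:} Theorem~\ref{thm:order} in Section~\ref{sec:order} gives a necessary and sufficient condition for $Q$ to bound the optimal reward of $P$ for all sensors, rewards, discount factors, priors and numbers of stops. The condition is the copositive order applied to the tail sums of the rows.

\emph{2. The accuracy of copositive bounds:} Theorem~\ref{thm:cop} in Section~\ref{sec:rank} concerns positive matrices of Birkhoff diameter at most $\Delta$. It gives a problem with $16R$ states on which every copositive bound of rank $R$ has error at least of order $\min\{1,\Delta^2/R\}$. An explicit construction attains this order for any number of states.

\emph{3. The accuracy of the best possible bounds:} Theorem~\ref{thm:tail} does the same for the tail order. Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
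Order & Upper bound of rank $R$ & Lower bound of rank $R$\\
\midrule
Copositive & $\Delta^2/R$ & $\Delta^2/R$\\
Tail & $\Delta^2/R^2$ & $\Delta^3/R^2\;{}^{\dagger}$\\
\bottomrule
\end{tabular}
\caption{Worst-case error in the optimal reward, capped at $1$, up to factors that depend only on the discount factor. Here $\Delta\ge1$, $L\ge2$ and $\|r\|_\infty\le1$. The entry $\dagger$ is always achievable and is proved sharp for $R\le e^{\Delta/64}$. For larger $R$ we prove only that the error is at least of order $\Delta^2/R^2$.}
\label{tab}
\end{table}

Section~\ref{sec:examples} gives examples. The proofs are in the appendices.

\subsection*{Context and Related Literature}
Multiple stopping of a partially observed chain goes back to Nakai~\cite{Nak}. Monotonicity of POMDP values in the monotone likelihood ratio (MLR) order is classical~\cite{Lov,Kri}. The copositive order is designed to exploit it, and continues to be used as a hypothesis in structural results~\cite{ZCG}.

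The closest work besides~\cite{KAB} is that of Krishnamurthy and Rojas~\cite{KR}. They obtain sample path bounds on the filter from copositive bounds on $P$, and search for such bounds by minimizing a nuclear norm under an $\ell_1$ error constraint. We know of no earlier result that determines the rank needed to meet that constraint. Theorem~\ref{thm:cop} determines it in the worst case. For fully observed chains, low rank stochastic bounds are studied in~\cite{BFB}. Orders on ratios of distribution functions, such as the hazard rate order~\cite{SS}, are known in the comparative statics of one-period decisions~\cite{Ath}.

We borrow the following ideas. Lemma~\ref{lem:marg} is from~\cite{KAB}, and our proof of it uses the median recursion for marginal values, as in~\cite{Ano}. The parameter $\Delta$ is Birkhoff's projective diameter~\cite{Bir}. Choosing a vertex of the cube inside the kernel of a low rank matrix is a standard device in the theory of widths~\cite{Pin}. Formula~\eqref{eq:blend} is a one-sided form of blending interpolation~\cite{Gor}.

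\section{Multiple stopping and Stochastic dynamic programming}
\label{sec:model}
\subsection{POMDP Formulation}
A Markov chain $X_t$ on $\{1,\dots,S\}$ has transition matrix $P$ and initial law $\pi_0$ in the simplex $\Pi$. At each time $t\ge1$ a symbol $Y_t$ from a finite ordered alphabet is observed, with $\Pr(Y_t=y\mid X_t=i)=B(i,y)$. At each time $t\ge0$ the decision maker may stop or continue. A stop earns $\rho^t r(X_t)$, where $0<\rho<1$, and does not affect the chain. At most $L$ stops are allowed.

Let $B_y=\operatorname{diag}(B(\cdot,y))$, and let $p^y=B_yp/\one'B_yp$ be the Bayes update of $p\in\Pi$. The filter is $T(\pi,y)=(P'\pi)^y$, and the next symbol has law $\sigma(\pi,y)=\one'B_yP'\pi$. The optimal reward with $l$ stops satisfies $V_P(\cdot,0)=0$ and
\begin{equation}\label{eq:bellman}
\begin{gathered}
V_P(\pi,l)=\max\{r'\pi+\rho\,G(P'\pi,l-1),\ \rho\,G(P'\pi,l)\},\\
G(p,l)=\sum_y(\one'B_yp)\,V_P(p^y,l).
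\end{gathered}
\end{equation}
Write $J^*(P)=V_P(\pi_0,L)$. For a stochastic matrix $Q$, define $V_Q$ and $J^*(Q)$ by changing the transition matrix and nothing else.

\subsection{Assumptions}
The words increasing and decreasing are used in the weak sense. We label the states so that higher states are better, which reverses the labels of~\cite{KAB}.
\begin{itemize}[leftmargin=3em]
\item[(A1)] $P$ is TP2, that is, all its $2\times2$ minors are nonnegative.
\item[(A2)] $B$ is TP2.
\item[(A3)] The vector $g=(I-\rho P)r$ is increasing.
\end{itemize}
These assumptions concern the true model. The bounding matrix $Q$ is only required to be stochastic.

\section{Comparison of transition matrices: Structural results}
\label{sec:order}
\subsection{Definitions}
For a vector $p$, let $\bar p(j)=\sum_{i\ge j}p(i)$. For $p,q\in\Pi$, the MLR, hazard rate and first order dominance relations are
\begin{align*}
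q\le_r p&\iff q(j)\,p(i)\le q(i)\,p(j)\quad\text{for all } i<j,\\
q\le_h p&\iff \bar q(j)\,\bar p(i)\le\bar q(i)\,\bar p(j)\quad\text{for all } i<j,\\
q\le_s p&\iff \bar q(j)\le\bar p(j)\quad\text{for all } j.
\end{align*}
Each implies the next~\cite{SS}.

\begin{definition}
Let $P$ and $Q$ be stochastic matrices. The \emph{copositive order} $Q\preceq P$ holds if $Q'\pi\le_r P'\pi$ for all $\pi\in\Pi$. The \emph{tail order} $Q\sqsubseteq P$ holds if $Q'\pi\le_h P'\pi$ for all $\pi\in\Pi$.
\end{definition}

In~\cite{KR,KAB} the copositive order is written using only the inequalities with $j=i+1$, each of which says that a quadratic form is copositive. The two versions agree whenever one of the matrices has no zero column.

\subsection{Main Result 1: The tail order is necessary and sufficient}
\begin{theorem}\label{thm:order}
Let $P$ satisfy (A1) and let $Q$ be stochastic. The following are equivalent.
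\begin{enumerate}[label=\Alph*.]
\item $Q\sqsubseteq P$.
\item $V_Q(\pi,L)\le V_P(\pi,L)$ for all $\pi$ and $L$, and all $B,r,\rho$ that satisfy (A2) and (A3).
\item $V_Q(\pi,2)\le V_P(\pi,2)$ for all $\pi$, all TP2 sensors with two symbols, and all $r,\rho$ for which both $(I-\rho P)r$ and $(I-\rho Q)r$ are increasing.
\end{enumerate}
The same equivalence holds with $P\sqsubseteq Q$ and the inequalities reversed.
\end{theorem}
The proof is in Appendix~\ref{app:order}.

\emph{Discussion:} The implication from A to B strengthens Theorem~2 of~\cite{KAB}. The implication from C to A shows that no weaker condition on $(P,Q)$ suffices, even if both models satisfy (A1)--(A3).

The usual induction on the value function does not apply, because a Bayes update can reverse the hazard rate order (Example~1). We instead fix the policy that is optimal for one prior and compare its rewards under two other priors. The two runs use their stops at different times, and (A3) controls the cost of that discrepancy.

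\begin{remark}[Checking the order]
For positive $P$, either order can be checked in $O(S^3)$ operations. Only the $S-1$ inequalities with $j=i+1$ are needed. Each has the form $(a'\pi)(b'\pi)\ge(c'\pi)(d'\pi)$ with $c>0$. If it fails at $\pi$, put $\lambda=a'\pi/c'\pi$, so that $(d-\lambda b)'\pi>0$. This linear function is then positive at a vertex of $\{v\in\Pi:(a-\lambda c)'v=0\}$, and the inequality fails there too. Such a vertex has at most two atoms. So it suffices to test one quadratic on each edge of $\Pi$ for each inequality.
\end{remark}

\section{Low rank bounds on the optimal reward}
\label{sec:rank}
\subsection{Error measure and a test problem}
The Birkhoff diameter of a positive TP2 matrix is
\[
\Delta(P)=\log\frac{P(1,1)P(S,S)}{P(1,S)P(S,1)}.
\]
Let $\|P-Q\|$ be the largest total variation distance between corresponding rows. The two models can be coupled so that their states and symbols agree up to time $t$ with probability at least $1-t\|P-Q\|$. Applying this to each policy gives
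\begin{equation}\label{eq:sim}
|J^*(P)-J^*(Q)|\le\frac{2\rho\,\|r\|_\infty}{(1-\rho)^2}\,\|P-Q\|.
\end{equation}
We state constructions in terms of $\|P-Q\|$ and impossibility results in terms of rewards. By~\eqref{eq:sim}, each then holds for both measures of error.

One family of problems gives all the impossibility results. Let $\Lambda$ be the Laplacian of the path: $(\Lambda z)(i)=2z(i)-z(i-1)-z(i+1)$, with $z(0)=z(1)$ and $z(S+1)=z(S)$. For an integer $R\ge1$ and a real $\Delta\ge1$, set
\begin{equation}\label{eq:test}
S=16R,\quad M=\frac{2S}{\Delta},\quad P=(I+M^2\Lambda)^{-1},\quad r(i)=\rho+(1-\rho)\frac iS,\quad \pi_0=\frac{\one}{S}.
\end{equation}
The chain is a reflecting random walk sampled at exponential times. The discount factor, the TP2 sensor and the number of stops $L\ge2$ are arbitrary.

\begin{proposition}\label{prop:test}
In~\eqref{eq:test}, $P$ is positive, symmetric and stochastic, $\Delta(P)\le\Delta$, and (A1) and (A3) hold.
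\end{proposition}
The proof is in Appendix~\ref{app:test}. Below, $c>0$ is an absolute constant.

\subsection{Main Result 2: Copositive bounds converge at rate $1/R$}
\begin{theorem}\label{thm:cop}
Let $R\ge1$ and $\Delta\ge1$.
\begin{enumerate}[label=\Alph*.]
\item For every positive TP2 stochastic $P$ with $\Delta(P)\le\Delta$, there are stochastic $Q_-\preceq P\preceq Q_+$ of rank at most $R$ with
\[
\|P-Q_\pm\|\le(1+\Delta)^2/R.
\]
\item In problem~\eqref{eq:test}, every stochastic $Q$ of rank at most $R$ with $Q\preceq P$ or $P\preceq Q$ satisfies
\[
|J^*(P)-J^*(Q)|\ge c\,\rho(1-\rho)\min\{1,\Delta^2/R\}.
\]
\end{enumerate}
\end{theorem}
Part A is proved in Appendix~\ref{app:copA} and part B in Appendix~\ref{app:copB}.

\emph{Discussion:} A low rank matrix sends two very different priors to the same prediction. That prediction must be MLR comparable with both true predictions. So it has to absorb every oscillation of their likelihood ratio, and the oscillations add up along the state space. This is why a total variation, rather than a maximum, governs the error.

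\subsection{Main Result 3: The best possible bounds converge at rate $1/R^2$}
\begin{theorem}\label{thm:tail}
Let $R\ge1$ and $\Delta\ge1$.
\begin{enumerate}[label=\Alph*.]
\item For every positive TP2 stochastic $P$ with $\Delta(P)\le\Delta$, there are stochastic $Q_-\sqsubseteq P\sqsubseteq Q_+$ of rank at most $R$ with
\[
\|P-Q_+\|\le 400(1+\Delta)^2/R^2,\qquad \|P-Q_-\|\le512(1+\Delta)^3/R^2.
\]
\item In problem~\eqref{eq:test}, every stochastic $Q$ of rank at most $R$ with $Q\sqsubseteq P$ or $P\sqsubseteq Q$ satisfies
\[
|J^*(P)-J^*(Q)|\ge c\,\rho(1-\rho)\min\{1,\Delta^2/R^2\}.
\]
\item If in addition $Q\sqsubseteq P$ and $R\le e^{\Delta/64}$, then B holds with $\Delta^3$ in place of $\Delta^2$.
\end{enumerate}
\end{theorem}
Part A is proved in Appendix~\ref{app:tailA}, and parts B and C in Appendices~\ref{app:tailB} and~\ref{app:tailC}.

\emph{Discussion:} By Theorem~\ref{thm:order}, the matrices in part A bracket the optimal reward, and parts B and C apply to every bound whose validity follows from $P$ and $Q$ alone. They do not apply to a matrix tuned to one particular sensor, reward or prior. The matrices in part A need not give the MLR sample path bounds of~\cite{KR}.

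\emph{Summary:} For fixed $\Delta$ and $\rho$, a bracket of width $\varepsilon$ needs rank $\Theta(1/\varepsilon)$ in the worst case under the copositive order, and rank $\Theta(1/\sqrt\varepsilon)$ under the weakest valid order.

\section{Examples}
\label{sec:examples}
\textbf{Example 1} (the tail order is strictly weaker). Let every row of $P$ be $p=(2,1,2)/5$ and every row of $Q$ be $q=(2,2,1)/5$. Both matrices are TP2, and both satisfy (A3) for every increasing $r$. Since $\bar q/\bar p=(1,1,\frac12)$, we have $Q\sqsubseteq P$. Since $q/p=(1,2,\frac12)$, the matrices are not copositively comparable. A symbol with likelihood $(1,1,0)$ updates $p$ to $(\frac23,\frac13,0)$ and $q$ to $(\frac12,\frac12,0)$, which reverses their order.

\textbf{Example 2} (copositive bounds fail where tail bounds succeed). Take $\Delta=\sqrt R$ in~\eqref{eq:test} and fix $\rho$. The error of every copositive bound of rank at most $S/16$ stays bounded away from zero as $S\to\infty$. The tail order gives an upper bound of the same rank with error $O(1/S)$, and a lower bound with error $O(1/\sqrt S)$.

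\textbf{Example 3} (no order helps). Take $\Delta=R$ in~\eqref{eq:test}. By Theorem~\ref{thm:tail}B, the error of every tail order bound of rank at most $S/16$ stays bounded away from zero. So (A1)--(A3) alone cannot guarantee an accurate bound of rank $o(S)$.

\section{Conclusion}
Under (A1)--(A3), the tail order is exactly the order on transition matrices that compares the optimal rewards of all discounted multiple stopping problems. For positive matrices of bounded Birkhoff diameter, it improves the worst-case error of rank $R$ bounds from order $1/R$ to order $1/R^2$, and both rates are sharp. The dependence on $\Delta$ is also sharp, with one exception: for tail order lower bounds with $R>e^{\Delta/64}$, our estimates differ by a factor of order $\Delta$.

\appendix
\section{Proof of Theorem~\ref{thm:order}}
\label{app:order}
\subsection{Preliminaries}
Statement B clearly implies C. To prove that A implies B, we may assume that the sensor is positive. Indeed, multiply $B$ on the right by the stochastic matrix whose rows are proportional to $\epsilon^{|y-\tilde y|}$. The product is positive and TP2, and it tends to $B$ as $\epsilon\downarrow0$. Optimal rewards are continuous in the sensor, by the coupling used for~\eqref{eq:sim}.

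We use two standard facts~\cite{Kri}.
\begin{itemize}[leftmargin=3em]
\item[(F1)] If $A$ is stochastic and TP2, then $p\mapsto A'p$ preserves $\le_r$ and $\le_s$, and $v\mapsto Av$ preserves increasing vectors.
\item[(F2)] If $q\le_r p$ and $\tilde y\le y$, then $q^{\tilde y}\le_r p^y$.
\end{itemize}
By (F1), $r=\sum_k\rho^kP^kg$ is increasing. Write $V=V_P$ and
\[
\cP\phi(\pi)=\rho\sum_y\sigma(\pi,y)\,\phi(T(\pi,y)).
\]
By (F1) and (F2), $\cP$ preserves MLR increasing functions. It maps $r'\pi$ to $r'\pi-g'\pi$.

Let $W_l=V(\cdot,l)-V(\cdot,l-1)$. Put $a(\pi,l)=1$ if $l\ge1$ and $r'\pi\ge\cP W_l(\pi)$, and $a(\pi,l)=0$ otherwise. By~\eqref{eq:bellman}, it is optimal to stop exactly when $a=1$.

\begin{lemma}[\cite{KAB}]\label{lem:marg}
For $l\ge1$, both $r'\pi-W_l(\pi)$ and $a(\pi,l)$ are MLR increasing.
\end{lemma}
\begin{proof}
Run value iteration from zero, with marginal values $W^n_l$. We show by induction on $n$ that $W_l^n$ decreases in $l$ and that $r'\pi-W^n_l$ is MLR increasing. Both hold for $n=0$. Put $U_l=\cP W^n_l$ and $U_0=+\infty$. Then
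\[
W^{n+1}_l=U_l+(r'\pi-U_l)^+-(r'\pi-U_{l-1})^+=\med\{U_l,\ r'\pi,\ U_{l-1}\}.
\]
Hence $W^{n+1}_{l+1}\le U_l\le W^{n+1}_l$. The function $r'\pi-U_l=g'\pi+\cP(r'\pi-W^n_l)$ is MLR increasing, and so is
$r'\pi-W_l^{n+1}=\med\{r'\pi-U_l,\,0,\,r'\pi-U_{l-1}\}$. Let $n\to\infty$ in both functions.
\end{proof}

\subsection{The optimal policy under a wrong prior}
Let $F(u;\pi,l)$ be the expected reward when the initial state has law $u$, but the decision maker starts the filter at $\pi$ and follows the rule $a$ with $l$ stops. It is linear in $u$, and $F(u;\pi,l)\le V(u,l)$ with equality when $u=\pi$. With $a=a(\pi,l)$,
\begin{equation}\label{eq:F}
F(u;\pi,l)=a\,r'u+\rho\sum_y\sigma(u,y)\,F\big(T(u,y);T(\pi,y),l-a\big).
\end{equation}
For $l\le k$, define
\[
H(\pi,l,k)=(k-l)\,r'\pi-V(\pi,k)+V(\pi,l)=\sum_{i=l+1}^k\big(r'\pi-W_i(\pi)\big).
\]
This is MLR increasing in $\pi$ by Lemma~\ref{lem:marg}.

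\begin{lemma}\label{lem:wrong}
Let $0\le l\le k\le L$, $\ \tilde\pi\le_r\pi\le_r u$ and $w\le_r u$. Then
\begin{equation}\label{eq:wrong}
F(w;\tilde\pi,k)-F(u;\pi,l)\le(k-l)\,r'u-H(\pi,l,k).
\end{equation}
In particular, $F(w;\tilde\pi,l)\le F(u;\pi,l)$.
\end{lemma}
\begin{proof}
Let $\delta$ be the supremum of the left side minus the right side, over all tuples that satisfy the hypotheses. It is finite. Fix such a tuple and put
\[
a=a(\pi,l),\quad \tilde a=a(\tilde\pi,k),\quad l_1=l-a,\quad k_1=k-\tilde a,\quad n=k_1-l_1.
\]
Then $n\ge0$. This is clear if $l<k$, and if $l=k$ then $\tilde a\le a$ by Lemma~\ref{lem:marg}.

By (F1), we can couple $y\sim\sigma(u,\cdot)$ and $\tilde y\sim\sigma(w,\cdot)$ so that $\tilde y\le y$. Update $u$ and $\pi$ with $y$, and update $w$ and $\tilde\pi$ with $\tilde y$. By (F1) and (F2), the new tuple again satisfies the hypotheses. By~\eqref{eq:F}, the left side of~\eqref{eq:wrong} is therefore at most
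\[
\tilde a\,r'w-a\,r'u+n(r'u-g'u)-\rho\sum_y\sigma(u,y)H(T(\pi,y),l_1,k_1)+\rho\delta .
\]
Now $r'w\le r'u$ and $g'u\ge g'\pi$. Also $H(T(\pi,y),l_1,k_1)$ increases in $y$, and $\sigma(\pi,\cdot)\le_s\sigma(u,\cdot)$. Since $\tilde a-a+n=k-l$, the last display is at most
\[
(k-l)\,r'u-\big[n\,g'\pi+\cP H(\pi,l_1,k_1)\big]+\rho\delta .
\]
The term in brackets equals
\[
(k-l)\,r'\pi-\big(\tilde a\,r'\pi+\cP V(\pi,k_1)\big)+\big(a\,r'\pi+\cP V(\pi,l_1)\big).
\]
The first parenthesis is at most $V(\pi,k)$, and the second equals $V(\pi,l)$. So the bracket is at least $H(\pi,l,k)$. This proves $\delta\le\rho\delta$, and hence $\delta\le0$.
\end{proof}

\subsection{Sufficiency}
\begin{lemma}\label{lem:hr}
If $q\le_h p$, then $G(q,l)\le G(p,l)$.
\end{lemma}
\begin{proof}
Let $h_p(j)=p(j)/\bar p(j)$, with $h_p(j)=1$ when $\bar p(j)=0$. These hazards determine $p$, every vector in $[0,1]^{S-1}\times\{1\}$ generates a distribution, and $q\le_h p$ gives $h_q\ge h_p$. So it suffices to show that lowering a single hazard does not lower $G$.

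Suppose the hazard at $j<S$ is lowered. The distribution changes from some $s$ to $s+\lambda(u-e_j)$. Here $\lambda\ge0$, $e_j$ is the unit mass at $j$, and $u$ is the law on $\{j+1,\dots,S\}$ generated by the later hazards. The restriction of $s$ to that set is a multiple of $u$. Hence $s\le_r u$ and $e_j\le_r u$.

Define
\[
\alpha(v)=\sum_y(\one'B_yv)\,F(v^y;s^y,l).
\]
This function is linear in $v$, and $\alpha(v)\le G(v,l)$ with equality at $v=s$. Couple $y\sim B'u$ and $\tilde y\sim B'e_j$ so that $\tilde y\le y$. By (F2), $s^{\tilde y}\le_r s^y\le_r u^y$ and $e_j\le_r u^y$. Lemma~\ref{lem:wrong} gives $F(e_j;s^{\tilde y},l)\le F(u^y;s^y,l)$, and so $\alpha(e_j)\le\alpha(u)$. Therefore
\[
G(s+\lambda(u-e_j),l)\ge\alpha(s)+\lambda\big(\alpha(u)-\alpha(e_j)\big)\ge G(s,l).\qedhere
\]
\end{proof}

Let $\mathcal T_Q$ be the Bellman operator of the model with matrix $Q$. Then $\mathcal T_QV_P$ is the right side of~\eqref{eq:bellman} with $Q'\pi$ in place of $P'\pi$. If $Q\sqsubseteq P$, Lemma~\ref{lem:hr} gives $\mathcal T_QV_P\le V_P$. Since $\mathcal T_Q$ is a monotone contraction, $V_Q\le V_P$. If $P\sqsubseteq Q$, both inequalities reverse.

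\subsection{Necessity}
Assume C. Fix $\pi$, states $i<j$ and $\lambda\in[0,1]$. Put $p=P'\pi$ and $q=Q'\pi$. Use the TP2 sensor that reports whether $X_t\ge i$, and the reward $r(x)=1\{x\ge j\}-\lambda+\epsilon x$ with $\epsilon>0$. As $r$ is strictly increasing, so are $(I-\rho P)r$ and $(I-\rho Q)r$ for small $\rho$.

With two stops, the decisions at times $0$ and $1$ are unconstrained. Hence
\[
V_P(\pi,2)=(r'\pi)^++\rho\sum_y(r'B_yp)^++O(\rho^2),
\]
and likewise for $Q$. Subtract, divide by $\rho$, let $\rho\downarrow0$, and then let $\epsilon\downarrow0$. The low symbol contributes nothing in the limit, so
\[
\big(\bar q(j)-\lambda\bar q(i)\big)^+\le\big(\bar p(j)-\lambda\bar p(i)\big)^+ .
\]
If $\bar p(i)>0$, the choice $\lambda=\bar p(j)/\bar p(i)$ gives $\bar q(j)\bar p(i)\le\bar q(i)\bar p(j)$. If $\bar p(i)=0$, that inequality is trivial. So $Q\sqsubseteq P$. The argument does not use (A1), so it also applies with $P$ and $Q$ exchanged. \qed

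\section{Proofs of the impossibility results}
\subsection{Proof of Proposition~\ref{prop:test}}
\label{app:test}
The matrix $P$ is symmetric and positive definite, and $P\one=\one$. Let $h>0$ solve $2M^2(\cosh h-1)=1$, so that $h\le1/M$. Put $\psi(i)=\cosh((i-\frac12)h)$. This function solves the homogeneous recurrence of $I+M^2\Lambda$ and has $\psi(0)=\psi(1)$. Hence $P(i,j)$ is a positive constant times $\psi(\min\{i,j\})\,\psi(S+1-\max\{i,j\})$.

The $2\times2$ minors with adjacent rows and columns vanish unless they are principal, and the principal ones are positive. For a positive matrix this implies TP2. Also $\Delta(P)=2\log(\psi(S)/\psi(1))\le2Sh\le\Delta$.

For (A3), let $d(i)=(Pr)(i+1)-(Pr)(i)$ for $1\le i<S$, and $d(0)=d(S)=0$. Taking differences in $(I+M^2\Lambda)Pr=r$ gives
\[
d(i)+M^2\big(2d(i)-d(i-1)-d(i+1)\big)=(1-\rho)/S .
\]
At a positive maximum of $d$ the second term is nonnegative. So $d\le(1-\rho)/S$, and $r-\rho Pr$ is increasing. \qed

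\subsection{Common steps}
Let $Q$ be stochastic, of rank at most $R$, and comparable with $P$ in the tail order. Put $q=Q'\pi_0$, $D(j)=S-j+1$ and
\begin{equation}\label{eq:m}
m=\frac1S\sum_{j=1}^S\Big|\bar q(j)-\frac{D(j)}S\Big| .
\end{equation}

\emph{Reduction to $m$.} Since $\rho\le r\le1$, stopping at times $0,\dots,L-1$ is optimal for every transition matrix. If $Q\sqsubseteq P$, then (F1) and induction give $(Q')^t\pi_0\le_s(P')^t\pi_0=\pi_0$. If $P\sqsubseteq Q$, the reverse holds. So the differences between the expected rewards at each time have a common sign. Keeping only $t=1$ gives
\[
|J^*(P)-J^*(Q)|\ge\rho(1-\rho)\,m .
\]
It remains to bound $m$ from below, and we may assume that $m\le1/64$.

\emph{Two priors that $Q$ cannot distinguish.} Put $a=S/4$ and $b=3S/4$. Let $\xi$ be a vertex of the nonempty polytope
\[
\{\xi\in[-1,1]^S:\ Q'\xi=0,\ (P\xi)(a)=0\}.
\]
The equations have rank at most $R+1$, so all but at most $R+1$ coordinates of $\xi$ are $\pm1$. As $Q$ is stochastic, $\one'\xi=0$. Put $z=P\xi$ and $\pi^\pm=(\one\pm\xi)/S\in\Pi$. Then $|z|<1$, because $P$ is positive, and
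\begin{equation}\label{eq:pair}
Q'\pi^\pm=q,\qquad P'\pi^\pm=(\one\pm z)/S,\qquad \xi=z+M^2\Lambda z .
\end{equation}

Write $\var_{[i,j]}u=\sum_{i\le x<j}|u(x+1)-u(x)|$.
\begin{lemma}\label{lem:var}
Suppose that $f\ge\frac12$ and $|u|<1$ on $\{i,\dots,j\}$, and that $f/(1+u)$ and $f/(1-u)$ are both decreasing or both increasing there. Then $\var_{[i,j]}u\le4|f(i)-f(j)|$.
\end{lemma}
\begin{proof}
In the decreasing case, $1\pm u(x+1)\ge(1\pm u(x))f(x+1)/f(x)$. Adding the two inequalities shows that $f$ is decreasing. Taking them separately gives $|u(x+1)-u(x)|\le2|f(x+1)-f(x)|/f(x)$. Now sum over $x$. The increasing case is the same with the first inequality reversed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cop}B}
\label{app:copB}
The reflection $i\mapsto S+1-i$ preserves $P$, $\pi_0$ and $m$, and reverses the copositive order. So we may assume that $Q\preceq P$. Then $f=Sq$ is decreasing.

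For $j\ge b$, the $j$th term of the sum in~\eqref{eq:m} is at least $(1-f(b))D(j)/S$. For $j\le a+1$, it is at least $(f(a)-1)(j-1)/S$. Both $\sum_{j\ge b}D(j)$ and $\sum_{j\le a+1}(j-1)$ are at least $S^2/32$. Hence
\[
f(a)\le1+32m,\qquad f(b)\ge1-32m\ge\tfrac12 .
\]
By~\eqref{eq:pair}, both functions $f/(1\pm z)$ are decreasing. Lemma~\ref{lem:var} gives $\var_{[a,b]}z\le256m$. Since $z(a)=0$, also $|z|\le256m$ on $[a,b]$. The last identity in~\eqref{eq:pair} now gives
\[
\frac S4\le\Big(\frac S2-1\Big)-(R+1)\le\sum_{a<j<b}|\xi(j)|\le256m\Big(\frac S2+2M^2\Big).
\]
Since $4M^2/S=256R/\Delta^2$, we obtain $m\ge\big(512(1+256R/\Delta^2)\big)^{-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}B}
\label{app:tailB}
Put $f=S\bar q/D$ and $u=\bar z/D$. Then $f$ is monotone, $f(1)=1$, $u(1)=0$ and $|u|<1$. For $j\ge b$, the $j$th term of the sum in~\eqref{eq:m} is at least $|f(b)-1|D(j)/S$. Hence
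\begin{equation}\label{eq:fb}
|S\bar q(b)/D(b)-1|\le32m .
\end{equation}
By~\eqref{eq:pair} and the tail order, Lemma~\ref{lem:var} applies on $[1,b]$. So $\var_{[1,b]}u\le128m$, and $|u|\le128m$ there. The identity
\[
z(j)=u(j)+D(j+1)\big(u(j)-u(j+1)\big)
\]
gives $\sum_{j<b}|z(j)|\le256Sm$. Therefore
\[
\frac S2\le(b-2)-(R+1)\le\sum_{j\le b-2}|\xi(j)|\le256Sm\,(1+4M^2).
\]
Thus $m\ge\big(512(1+4M^2)\big)^{-1}$, where $M=32R/\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}C}
\label{app:tailC}
By part B, we may assume that $M\ge1$ and that $\Delta$ exceeds a large absolute constant. In this proof $C$, $c_1$ and $c_2$ denote positive absolute constants. We use priors that decay exponentially, so that their tail sums are local averages. The tail order is homogeneous, so they need not be normalized.

Put $N=S/M=\Delta/2$, $n=S/2$ and
\[
\gamma(j)=\cosh\frac{S+\frac12-j}{2M},\qquad t=\frac{\gamma(n)}N,\qquad p=\gamma+t\one,\qquad\pi=(I+M^2\Lambda)p .
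\]
The function $\gamma$ is decreasing on $\{1,\dots,S\}$ and satisfies $\gamma(S+1)=\gamma(S)$. Also $2M^2(\cosh\frac1{2M}-1)\le\frac12$. Hence $\pi\ge\gamma/2+t\one$, and $\pi(j)\le p(j)$ for $j\ge2$.

Let $\xi$ now be a vertex of $\{\xi\in[-1,1]^S:Q'(\gamma\xi)=0\}$, where products are taken entrywise. All but at most $R$ of its coordinates are $\pm1$. The priors $\pi\pm\gamma\xi/2$ are positive and have the same image $v=Q'\pi$. Their images under $P'$ are $p\pm z$, where now $z=P(\gamma\xi)/2$. Put $f=\bar v/\bar p$ and $u=\bar z/\bar p$. Then $f(1)=1$, $u(1)=0$, $|u|<1$, and $f$ and $f/(1\pm u)$ are decreasing.

Since $\pi\ge t\one$, inequality~\eqref{eq:fb} gives $\bar v(b)\ge tD(b)(1-32m)$. Moreover $\bar p(b)\le D(b)(t+\gamma(b))$ and $\gamma(b)/t\le2Ne^{-N/8}$. Hence
\[
f(n)\ge f(b)\ge1-\theta,\qquad\theta=32m+\Delta e^{-\Delta/16}.
\]
We claim that $\theta\ge c_1\min\{1,\Delta^3/R^2\}$. We may assume that $\theta\le\frac12$. Lemma~\ref{lem:var} then gives $\var_{[1,n]}u\le4\theta$, and so $|u|\le4\theta$ on $[1,n]$.

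Put $d(j)=u(j)-u(j+1)$ and $k(j)=\bar p(j+1)d(j)$, so that $z(j)=u(j)p(j)+k(j)$. Applying $I+M^2\Lambda$ gives, for $2\le j\le n-2$,
\[
\tfrac12\gamma(j)\xi(j)=u(j)\pi(j)+M^2\big[p(j+1)d(j)-p(j-1)d(j-1)\big]+k(j)+M^2(\Lambda k)(j).
\]
For $j\le n$ we have $p(j)\le2\gamma(j)$, $\gamma(j-1)\le2\gamma(j)$ and $\bar p(j+1)\le2M\gamma(j)+St\le3M\gamma(j)$. Therefore
\[
|\xi(j)|\le4|u(j)|+CM^3\big(|d(j-1)|+|d(j)|+|d(j+1)|\big).
\]
Sum over $2\le j\le n-2$. The left side is at least $n-3-R\ge S/4$, so $\theta\ge c_2/(1+M^3/S)$. As $M^3/S=2048R^2/\Delta^3$, the claim follows.

Finally, $R\le e^{\Delta/64}$ gives $\min\{1,\Delta^3/R^2\}\ge e^{-\Delta/32}$. For large $\Delta$, the term $\Delta e^{-\Delta/16}$ is therefore at most $\theta/2$. Hence $m\ge\theta/64$. \qed

\section{Construction of the low rank bounds}
Let $P$ be positive and TP2 with $\Delta(P)\le\Delta$, and put
\[
K(i,j)=\frac{P(i,j)P(1,1)}{P(i,1)P(1,j)} .
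\]
By TP2, $\log K$ is supermodular. It vanishes when $i=1$ or $j=1$, so it increases in each argument and takes values in $[0,\Delta]$.

If a monotone function on $\{1,\dots,S\}$ has range of length at most $E$, its domain splits into at most $1+E/\eta$ intervals on each of which it varies by at most $\eta$. Split the rows in this way using $\log K(\cdot,S)$. Let $i_-$ and $i_+$ be the first and last rows of the block that contains $i$.

The rank one matrices that send every state to $1$, or every state to $S$, are bounds in both orders. They prove our estimates whenever the claimed error is at least $1$.

\subsection{Proof of Theorem~\ref{thm:cop}A}
\label{app:copA}
We may assume that $R\ge3$. By reflection it suffices to construct $Q_-$. Take $\eta=\Delta/(R-2)$ and put
\[
\phi_j(i)=\log\frac{K(i_-,j)}{K(i,j)},\qquad w_j=K(S,j)^{-\eta/4},\qquad A(i,j)=w_j\,e^{\phi_j(i)}P(i,j).
\]
Here $\phi_j(i)$ lies in $[-\eta,0]$ and decreases in $j$. Hence $e^{-\eta(1+\Delta/4)}P\le A\le P$. Rows of $A$ in the same block are proportional. Obtain $Q_-$ by adding the missing mass of each row of $A$ to column $1$. Its rank is at most $2+\Delta/\eta=R$, and
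\[
\|P-Q_-\|\le\eta(1+\Delta/4)\le3\Delta(1+\Delta/4)/R\le(1+\Delta)^2/R .
\]

To check the order, fix $\pi$ and $j<S$. Let $\E$ be expectation under the law proportional to $\pi(i)P(i,j)$. Put $\ell(i)=\log(P(i,j+1)/P(i,j))$. Its range has length $\delta=\log(K(S,j+1)/K(S,j))$.

The mixed derivative of $(s,t)\mapsto\log\E e^{s\phi_j+t\ell}$ is a covariance of $\phi_j$ and $\ell$ under a tilted law, so it is at most $\eta\delta/4$. Integrating over $[0,1]^2$ gives $\E e^{\phi_j+\ell}\le e^{\eta\delta/4}\,\E e^{\phi_j}\,\E e^{\ell}$. Since $\phi_{j+1}\le\phi_j$,
\[
\frac{(A'\pi)(j+1)}{(A'\pi)(j)}=e^{-\eta\delta/4}\,\frac{\E e^{\phi_{j+1}+\ell}}{\E e^{\phi_j}}\le\E e^\ell=\frac{(P'\pi)(j+1)}{(P'\pi)(j)} .
\]
Adding mass to column $1$ preserves these inequalities. So $Q_-\preceq P$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}A}
\label{app:tailA}
Take $\eta=4(1+\Delta)/R$. If $\eta>1/5$, both claimed errors exceed $1$. So assume that $\eta\le1/5$.

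\emph{Step 1: an entrywise bracket.} Let $t_j=\sum_{k>j}P(1,k)$ for $0\le j\le S$, and identify column $j$ with the interval $(t_j,t_{j-1}]$. Split the columns into blocks using the function
\[
\log K(S,j)-\log(t_j+e^{-\Delta}).
\]
It is a sum of two increasing functions, and its range has length at most $2\Delta+1$. Let $j_-$ and $j_+$ be the ends of the block $J$ that contains $j$. The columns of $J$ other than $j_-$ occupy the interval $J^\circ=(t_{j_+},t_{j_-}]$, whose length satisfies
\begin{equation}\label{eq:len}
|J^\circ|\le(e^\eta-1)(t_{j_+}+e^{-\Delta})\le2\eta\,(t_{j_+}+e^{-\Delta}).
\end{equation}
Define
\begin{equation}\label{eq:blend}
A_\pm(i,j)=\frac{P(i,1)P(1,j)}{P(1,1)}\Big[K(i,j_-)+K(i_\pm,j)-K(i_\pm,j_-)\Big].
\end{equation}
The difference $K(i,j)-K(i,j_-)=K(i,j_-)\big(K(i,j)/K(i,j_-)-1\big)$ is nonnegative and increases in $i$. Hence $0\le A_-\le P\le A_+$.

Each of $A_\pm$ is a sum of one rank one matrix per column block and one per row block. After scaling columns and then changing a single column, the rank is at most $3+(3\Delta+1)/\eta\le R$.

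Put
\[
\alpha=\frac{K(i_+,j_-)}{K(i_-,j_-)},\qquad\beta=\frac{K(i_-,j)}{K(i_-,j_-)},\qquad
\mu(i,j)=\log\frac{K(i_+,j)K(i_-,j_-)}{K(i_-,j)K(i_+,j_-)} .
\]
Then $\alpha,\beta\in[1,e^\eta]$ and $\mu\in[0,\eta]$. Since $K(i_-,j_-)\le K(i,j)$,
\begin{equation}\label{eq:gap}
\frac{(A_+-A_-)(i,j)}{P(i,j)}\le(\alpha-1)(\beta-1)+\alpha\beta\,(e^{\mu(i,j)}-1)\le2\eta^2+2\mu(i,j).
\end{equation}
Moreover $\mu(i,j_-)=0$ and $\mu(i,j)\le\mu(i,j_+)$. The sum of $\mu(i,j_+)$ over the column blocks is at most $\log(K(i_+,S)/K(i_-,S))\le\eta$.

\emph{Step 2: the width of the bracket on a tail.} Fix a row $i$. For $t\in(t_j,t_{j-1}]$, put
\[
f(t)=\frac{P(i,j)}{P(1,j)},\qquad\zeta(t)=\frac{(A_+-A_-)(i,j)}{P(1,j)} ,
\]
and let $\Phi(s)=\int_0^sf$. Then $f$ is a decreasing probability density on $(0,1]$, it is at most $e^\Delta$, and $\Phi(t_j)=\sum_{k>j}P(i,k)$.

Let $0\le\tau<s\le1$. If $J^\circ\cap(\tau,s]$ is nonempty with left end $x$, then~\eqref{eq:len} bounds the integral of $f$ over it by
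\[
2\eta(x+e^{-\Delta})f(x+)\le2\eta\big(\Phi(s)+e^{-\Delta}f(\tau+)\big).
\]
Together with~\eqref{eq:gap} and the bound on the sum of the $\mu(i,j_+)$, this gives
\begin{equation}\label{eq:tailgap}
\int_\tau^s\zeta\le6\eta^2\,\Phi(s)+4\eta^2e^{-\Delta}f(\tau+).
\end{equation}

\emph{Step 3: the upper bound.} Obtain $Q_+$ by adding the missing mass of each row of $A_-$ to column $S$. For $p=P'\pi$ and $q=Q_+'\pi$, we have $q(j)\le p(j)$ for $j<S$, and hence $\bar q\ge\bar p$. So the hazards of $q$ are at most those of $p$, and $P\sqsubseteq Q_+$. Taking $\tau=0$ and $s=1$ in~\eqref{eq:tailgap} gives $\|P-Q_+\|\le10\eta^2=160(1+\Delta)^2/R^2$.

\emph{Step 4: the lower bound.} Put $\tau=8\eta^2e^{-\Delta}$. Define $\kappa$ by $1/(1+\kappa)=1-12\eta^2$, so that $\kappa\le24\eta^2$. Let $\omega(t)=t^\kappa1\{t>\tau\}$, and let $w_j$ be the average of $\omega$ over $(t_j,t_{j-1}]$. These weights do not depend on the row. We claim that
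\begin{equation}\label{eq:omega}
\int_0^s\omega\,(f+\zeta)\le\omega(s)\,\Phi(s),\qquad0\le s\le1 .
\end{equation}
Both sides vanish for $s\le\tau$. For $s>\tau$ we have two estimates:
\[
\int_0^s\omega f\le s^\kappa\big(\Phi(s)-\Phi(\tau)\big),\qquad
\int_0^s\omega f\le\int_0^st^\kappa f(t)\,dt\le(1-12\eta^2)\,s^\kappa\,\Phi(s).
\]
The last inequality is Chebyshev's, since $t^\kappa$ increases and $f$ decreases. Also $\tau f(\tau+)\le\Phi(\tau)$, so~\eqref{eq:tailgap} gives
\[
\int_0^s\omega\zeta\le s^\kappa\big(6\eta^2\Phi(s)+\tfrac12\Phi(\tau)\big).
\]
Adding this to the average of the two estimates proves~\eqref{eq:omega}.

Let $A(i,j)=w_jA_+(i,j)$. By~\eqref{eq:omega} with $s=1$, the row sums of $A$ are at most $1$. Obtain $Q_-$ by adding the missing mass to column $1$. Take $s=t_j$ in~\eqref{eq:omega} and use $\omega(t_j)\le w_j$. For every row $i$ and every $j<S$, we get
\[
Q_-(i,j)\ge w_jP(i,j),\qquad\sum_{k>j}Q_-(i,k)\le w_j\sum_{k>j}P(i,k).
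\]
Since $w_j$ is common to all rows, these inequalities pass to the mixtures $q=Q_-'\pi$ and $p=P'\pi$. They give $p(j)\bar q(j+1)\le q(j)\bar p(j+1)$, which says that $\bar q/\bar p$ is decreasing. Hence $Q_-\sqsubseteq P$.

Finally, $1-\omega(t)\le1\{t\le\tau\}+\kappa\log(1/t)$. The bound $f\le e^\Delta$ gives $\Phi(\tau)\le8\eta^2$ and
\[
\int_0^1f(t)\log\frac1t\,dt\le\Delta+e^\Delta\int_0^{e^{-\Delta}}\Big(\log\frac1t-\Delta\Big)dt=\Delta+1 .
\]
Therefore
\[
\|P-Q_-\|\le\max_i\int_0^1(1-\omega)f\le32\eta^2(1+\Delta)=512(1+\Delta)^3/R^2 .
\]
This completes the proof. \qed

\begin{thebibliography}{13}
\bibitem{KAB} V.~Krishnamurthy, A.~Aprem and S.~Bhatt, ``Multiple stopping time POMDPs: Structural results \& application in interactive advertising in social media,'' arXiv:1712.00524, 2017.

\bibitem{Nak} T.~Nakai, ``The problem of optimal stopping in a partially observable Markov chain,'' \emph{Journal of Optimization Theory and Applications}, vol.~45, pp.~425--442, 1985.

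\bibitem{Lov} W.~S. Lovejoy, ``Some monotonicity results for partially observed Markov decision processes,'' \emph{Operations Research}, vol.~35, pp.~736--743, 1987.

\bibitem{Kri} V.~Krishnamurthy, \emph{Partially Observed Markov Decision Processes}. Cambridge University Press, 2016.

\bibitem{ZCG} N.~Zhang, I.~T. Castro and M.~L. Gamiz, ``Maintenance optimization of a two-component system with mixed observability,'' arXiv:2603.04280, 2026.

\bibitem{KR} V.~Krishnamurthy and C.~R. Rojas, ``Reduced complexity HMM filtering with stochastic dominance bounds: A convex optimization approach,'' \emph{IEEE Transactions on Signal Processing}, vol.~62, pp.~6309--6322, 2014.

\bibitem{BFB} A.~Bu\v{s}i\'c, J.-M. Fourneau and M.~Ben Mamoun, ``Stochastic bounds with a low rank decomposition,'' \emph{Stochastic Models}, vol.~30, 2014.

\bibitem{SS} M.~Shaked and J.~G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.

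\bibitem{Ath} S.~Athey, ``Monotone comparative statics under uncertainty,'' \emph{Quarterly Journal of Economics}, vol.~117, pp.~187--223, 2002.

\bibitem{Ano} K.~Ano, ``Multiple stopping options on a geometric random walk,'' arXiv:2609.30239, 2026.

\bibitem{Bir} G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Transactions of the American Mathematical Society}, vol.~85, pp.~219--227, 1957.

\bibitem{Pin} A.~Pinkus, \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem{Gor} W.~J. Gordon, ``Blending-function methods of bivariate and multivariate interpolation and approximation,'' \emph{SIAM Journal on Numerical Analysis}, vol.~8, pp.~158--177, 1971.
\end{thebibliography}

\end{document}
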